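\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\prob}{\mathbb{P}}
\newcommand{\esp}{\mathbb{E}}
\newcommand{\dist}{\mathcal{D}}
\newcommand{\ZM}{\mathcal{T}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Mh}{\widehat{\mathcal{M}}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\miss}{miss}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{property}{Property}
\newtheorem{definition}{Definition}

\title{White-box vs Black-box:\\ The Query Complexity of Bayes Optimal Membership Inference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A membership inference attack estimates the probability that a given sample was used to train a model.
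For parameters drawn from a Gibbs posterior, Sablayrolles et al.\ (2019) concluded that access to the loss is as useful as access to the parameters.
We determine how many evaluations of the loss this takes.
With $n$ samples, temperature $T$ and losses in $[0,B]$, we show that $k$ queries estimate the white-box membership probability with mean squared error at most $2n^2e^{B/T}/k$, for every model and in every dimension.
Once $n$ and $B/T$ exceed a constant, the rate $\min\{1,n^2e^{B/T}/k\}$ is optimal up to a constant factor, even for adaptive queries.
With fewer queries the equivalence can fail completely: there are Gibbs posteriors on which a white-box attack is almost always right, while no attack with $cn^2e^{B/T}$ queries does much better than guessing.
\end{abstract}

\section{Introduction}

\citet{suri} argue that ``\emph{optimal membership inference indeed requires white-box access}''.
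They are responding to the main theorem of \citet{sab}, which expresses the Bayes optimal attack through the loss when the parameters follow a Gibbs posterior.
Their objection is that stochastic gradient descent does not sample from such a posterior.
In this paper we keep the Gibbs assumption and ask how much access to the loss the optimal attack needs under it.

The attacker knows the data distribution, the training algorithm and the target sample. We distinguish three levels of access to the trained model:
\begin{itemize}
\item[(i)] the loss of the target sample;
\item[(ii)] the losses of $k$ samples chosen by the attacker (\emph{black-box});
\item[(iii)] the parameters (\emph{white-box}).
\end{itemize}
The theorem of \citet{sab} is usually read as an equivalence between (i) and (iii).
However, its formula averages over the other training samples, and this average must be taken conditionally on the parameters.
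The parameters therefore enter the formula a second time, and the theorem does not say whether this second dependence is small or can be recovered from queries.

We settle both questions in the worst case. Our contributions are the following.
\begin{itemize}
\item We give an attack that queries the target and independent samples from the data distribution. For losses in $[0,B]$ and temperature $T$, it reaches the white-box optimum within $\varepsilon$ after $O(n^2e^{B/T}/\varepsilon^2)$ queries (Theorem~\ref{thm:upper} and Property~\ref{prop:dp}). The guarantee holds at finite $n$ and needs no smoothness, convexity or bound on the dimension.
\item We show that (i) and (iii) are not equivalent for Gibbs posteriors with bounded loss. For any $\delta>0$, the white-box advantage can be at least $1-\delta$ while every attack with $cn^2e^{B/T}$ queries has advantage at most $\delta$ (Theorem~\ref{thm:sep}).
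\item We show that the query bound is optimal simultaneously in $n$, $B/T$ and $\varepsilon$, provided that $n$ and $B/T$ exceed a constant (Theorem~\ref{thm:rate}).
\end{itemize}

Section~\ref{sec:related} discusses earlier work. Section~\ref{sec:model} sets up the model and proves the upper bound. Section~\ref{sec:hard} constructs a posterior that hides membership from queries, and Section~\ref{sec:lower} deduces the lower bounds.

\section{Related work}
\label{sec:related}

\paragraph{Attacks based on the loss.}
Early attacks use the outputs or the loss of the model on the target \citep{shokri,yeom}.
\citet{sab} derive a per-sample threshold for the loss from the Gibbs assumption, and \citet{ye} and \citet{carlini} develop calibrated likelihood ratio tests.
\citet{rmia} also query the attacked model on population samples.
The closest work to our upper bound is that of \citet{lassila}. Their attacker holds a pool of samples that contains the training set. They write the Bayes optimal rule as an average over the posterior of the memberships in that pool, and then approximate it.
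Our attack applies a rule of this kind to a pool that is \emph{independent} of the training set, and we bound the resulting error.

\paragraph{The value of white-box access.}
\citet{suri} derive a score involving the inverse Hessian from a model of the stationary law of stochastic gradient descent. Their analysis lies outside the Gibbs model and does not bound what attacks with many queries can achieve.
\citet{hsu} show that an attacker who sees the model but does not know the data distribution may need $\Omega(n^2)$ reference samples. Our situation is the reverse: the distribution is known and the model must be queried.
We know of no earlier upper or lower bound on the number of queries needed to attain the white-box optimum for general Gibbs posteriors.

\paragraph{Techniques.}
Hiding each training sample among independent copies is the supersample construction of \citet{steinke}. \citet{haghifam} study its limit as the number of copies grows.
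Our lower bound uses random binning \citep{slepian}, a first-moment overlap gap argument of the kind used in sparse regression \citep{gamarnik}, and the duality between box constraints and $\ell_1$ penalties in maximum entropy estimation \citep{dudik}.

\section{Membership inference model}
\label{sec:model}

\subsection{Gibbs posterior}

We use the model of \citet{sab}.
The samples $z_1,\dots,z_n\sim\dist$ and the memberships $m_1,\dots,m_n\sim\mathrm{Bernoulli}(\lambda)$ are all independent, with $n\ge2$ and $0<\lambda<1$.
Given these variables, the parameter $\theta$ has density proportional to
\begin{equation}
\label{eq:gibbs}
\exp\Big(-\frac1T\sum_{i=1}^n m_i\,\ell(\theta,z_i)\Big)
\end{equation}
with respect to a prior $\pi$. The loss is real-valued and the normalizing constants are assumed finite.
We call $(\dist,\pi,\ell,T)$ a \emph{Gibbs model}. It is \emph{$\beta$-bounded} if $0\le\ell/T\le\beta$, so that $\beta=B/T$ in the notation of the introduction.

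\paragraph{Notation.}
Let $\ZM=(z_i,m_i)_{i\ge2}$, and let $p_\ZM$ be the density of $\theta$ given $\ZM$ and $m_1=0$. Put
\[
\tau_\ZM(z)=-T\log\int e^{-\ell(\theta,z)/T}p_\ZM(\theta)\,d\pi(\theta),
\qquad
s(z,\theta,\ZM)=\frac{\tau_\ZM(z)-\ell(\theta,z)}{T}.
\]
The density of $\theta$ given $\ZM$, $z_1$ and $m_1=1$ is then $p_\ZM(\theta)e^{s(z_1,\theta,\ZM)}$.
We write $\sigma(u)=1/(1+e^{-u})$ and $t_\lambda=\log\frac{\lambda}{1-\lambda}$.

\subsection{Membership inference with a query budget}

The optimal white-box attack computes $\M=\M(\theta,z_1)=\prob(m_1=1\mid\theta,z_1)$.
Theorem~2 of \citet{sab}, with the conditioning made explicit, states that
\[
\M=\esp\big[\sigma(s(z_1,\theta,\ZM)+t_\lambda)\mid\theta,z_1\big].
\]
In terms of the unconditional expectation $\esp_\ZM$, Bayes' rule gives
\begin{equation}
\label{eq:exact}
\M=\sigma\Big(\frac{\tau^*-\ell(\theta,z_1)}{T}+t_\lambda\Big),
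\qquad
e^{\tau^*/T}=\frac{\esp_\ZM\big[p_\ZM(\theta)\,e^{\tau_\ZM(z_1)/T}\big]}{\esp_\ZM[p_\ZM(\theta)]}.
\end{equation}
Through $p_\ZM(\theta)$, the threshold $\tau^*$ depends on the loss of $\theta$ on the whole support of $\dist$.

\begin{definition}[$k$-query attack]
A $k$-query attack knows the Gibbs model, $n$, $\lambda$ and $z_1$. It evaluates $\ell(\theta,\cdot)$ at up to $k$ points, which it may choose adaptively and at random, and returns $\Mh\in[0,1]$. Its \emph{error} is $\esp(\Mh-\M)^2$. Its computation is unrestricted.
\end{definition}

Since $\Mh$ is independent of $m_1$ given $(\theta,z_1)$, the error is the excess Brier score:
\begin{equation}
\label{eq:brier}
\esp(\Mh-\M)^2=\esp(\Mh-m_1)^2-\min_{0\le f\le 1}\esp\big(f(\theta,z_1)-m_1\big)^2.
\end{equation}
The \emph{advantage} of a decision $\phi\in\{0,1\}$ is its true positive rate minus its false positive rate. It equals $\esp[\phi\,(\M-\lambda)]/(\lambda(1-\lambda))$.
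Hence, if an attack has error $\varepsilon^2$, the advantage of the decision $\mathbf 1\{\Mh>\lambda\}$ is within $\varepsilon/(\lambda(1-\lambda))$ of the best white-box advantage.

\subsection{Optimal inference from loss queries}

Fix an integer $b\ge1$. The \emph{pool attack} draws a block $Y_i=(y_{i1},\dots,y_{ib})$ of fresh samples from $\dist$ for each $i=2,\dots,n$. It queries the loss at $z_1$ and at every point of $Y=(Y_2,\dots,Y_n)$.
Let $\esp^Y_\ZM$ denote the expectation when each $z_i$, $i\ge2$, is a uniformly chosen entry of $Y_i$ and each $m_i$ is $\mathrm{Bernoulli}(\lambda)$, all independently. The attack returns
\begin{equation}
\label{eq:attack}
\boxed{\;\Mh=\sigma\Big(\frac{\hat\tau-\ell(\theta,z_1)}{T}+t_\lambda\Big),
\qquad
e^{\hat\tau/T}=\frac{\esp^Y_\ZM\big[p_\ZM(\theta)\,e^{\tau_\ZM(z_1)/T}\big]}{\esp^Y_\ZM[p_\ZM(\theta)]}.\;}
\end{equation}
This expression involves $\theta$ only through the queried losses, because neither $\tau_\ZM(z_1)$ nor the normalizing constant of $p_\ZM$ depends on $\theta$.

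The error is governed by the $\chi^2$-information between $\theta$ and one sample, given the others:
\[
V=\esp_\ZM\int\frac{\Var_{z\sim\dist}f_\ZM(\theta,z)}{\bar f_\ZM(\theta)}\,p_\ZM(\theta)\,d\pi(\theta),
\]
where $f_\ZM(\theta,z)=1-\lambda+\lambda e^{s(z,\theta,\ZM)}$ and $\bar f_\ZM(\theta)=\esp_{z\sim\dist}f_\ZM(\theta,z)$.

\begin{theorem}
\label{thm:upper}
In every Gibbs model, the pool attack makes $1+(n-1)b$ nonadaptive queries and satisfies
\[
\esp(\Mh-\M)^2\le\frac{(n-1)V}{b}.
\]
\end{theorem}

\begin{proof}
Consider a \emph{planted} experiment, in which each $z_i$, $i\ge 2$, really is a uniformly chosen entry of $Y_i$, and $\theta$ is then drawn from \eqref{eq:gibbs}.
Suppressing $z_1$ from the notation, the densities of $\theta$ given $Y$ and $m_1=0,1$ are
\[
q_0(\theta\mid Y)=\esp^Y_\ZM[p_\ZM(\theta)],
\qquad
q_1(\theta\mid Y)=\esp^Y_\ZM\big[p_\ZM(\theta)e^{s(z_1,\theta,\ZM)}\big].
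\]
Their averages $q_m(\theta)=\esp_Y\,q_m(\theta\mid Y)$ are the densities of $\theta$ given $m_1=m$ in the real experiment.
With $\rho_m=q_m(\theta\mid Y)/q_m(\theta)$, Equations \eqref{eq:exact} and \eqref{eq:attack} give
\[
\Mh=\frac{\M\rho_1}{\M\rho_1+(1-\M)\rho_0}.
\]
Let $\varphi$ and $\varphi'$ be the angles that $v=(\sqrt\M,\sqrt{1-\M})$ and $v'=(\sqrt{\M\rho_1},\sqrt{(1-\M)\rho_0})$ make with the first axis. As $v$ is a unit vector,
\[
|\M-\Mh|=|\cos^2\varphi-\cos^2\varphi'|\le|\sin(\varphi-\varphi')|\le\|v-v'\|.
\]
In the real experiment $Y$ is independent of $(\theta,z_1)$. Squaring and averaging therefore gives
\[
\esp(\Mh-\M)^2\le\esp_{z_1,m_1,Y}\int\Big(\sqrt{q_{m_1}(\theta\mid Y)}-\sqrt{q_{m_1}(\theta)}\Big)^2d\pi(\theta)\le I(\theta;Y\mid z_1,m_1).
\]
The last step bounds the squared Hellinger distance by the Kullback--Leibler (KL) divergence. The mutual information is that of the planted experiment.

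Let $\ZM_i=(z_j,m_j)_{j\ne i}$. The block $Y_i$ is independent of $(\ZM_i,Y_{<i})$, and given $\ZM_i$ the pair $(\theta,Y_i)$ is independent of $Y_{<i}$. By the chain rule,
\[
I(\theta;Y\mid z_1,m_1)=\sum_{i=2}^nI(\theta,z_1,m_1,Y_{<i};Y_i)\le\sum_{i=2}^nI(\theta,\ZM_i,Y_{<i};Y_i)=\sum_{i=2}^nI(\theta;Y_i\mid\ZM_i).
\]
Given $(\ZM_i,Y_i)$, the density of $\theta$ is $p_{\ZM_i}(\theta)\,\frac1b\sum_{u=1}^bf_{\ZM_i}(\theta,y_{iu})$. Given $\ZM_i$ alone, it is $p_{\ZM_i}(\theta)\bar f_{\ZM_i}(\theta)$.
The $y_{iu}$ are independent and $\ZM_i$ has the law of $\ZM$, so the expected $\chi^2$ divergence of the first density from the second is $V/b$.
Since $\mathrm{KL}\le\chi^2$, each term of the sum is at most $V/b$.
\end{proof}

Thus an attacker may pretend that the training set lies inside a pool of fresh samples. The proof shows that for a large pool this false assumption is statistically hard to detect, even from $\theta$.

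\subsection{Differential privacy and generalization}

We now bound $V$. Training is $\epsilon$-differentially private for the addition or removal of a sample when $|s|\le\epsilon$ everywhere.
In a $\beta$-bounded model, $\tau_\ZM/T$ and $\ell/T$ both lie in $[0,\beta]$, so this holds with $\epsilon=\beta$, as in the usual analysis of the exponential mechanism \citep{mcsherry}.

\begin{property}
\label{prop:dp}
If $|s|\le\epsilon$ everywhere, then $V\le4\lambda^2\sinh^2(\epsilon/2)\le e^{\epsilon}$.
\end{property}

\begin{proof}
Fix $\ZM$. We have $f_-\le f\le f_+$ with $f_\pm=1-\lambda+\lambda e^{\pm\epsilon}$. From $\esp_z[(f_+-f)(f-f_-)]\ge0$ we get $\Var_zf\le(f_+-\bar f)(\bar f-f_-)$.
The function $y\mapsto(f_+-y)(y-f_-)/y$ is concave, and $\int\bar f\,p_\ZM\,d\pi=1$.
Jensen's inequality gives $V\le(f_+-1)(1-f_-)=\lambda^2(e^\epsilon-1)(1-e^{-\epsilon})$.
\end{proof}

Models that generalize well need fewer queries. Let $\mathrm{gen}=\esp[\ell(\theta,z')-\ell(\theta,z_1)\mid m_1=1]$, where $z'\sim\dist$ is a fresh sample.

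\begin{property}
\label{prop:gen}
In a $\beta$-bounded model, $V\le\lambda e^{2\beta}\,\mathrm{gen}/T$.
\end{property}

\begin{proof}
Given $\ZM$, compare the joint law of $(\theta,z_1)$ with the product of its marginals. The density ratio is $\rho=f/\bar f\le e^{2\beta}$.
Since $(\rho-1)^2\le\max(\rho,1)(\rho-1)\log\rho$, the $\chi^2$ divergence is at most $e^{2\beta}$ times the sum of the two KL divergences.
Both laws are mixtures over $m_1$, and their components for $m_1=0$ coincide. By convexity, this sum is at most $\lambda$ times its value given $m_1=1$.
Given $m_1=1$, the log density ratio is $-\ell(\theta,z_1)/T$ plus a function of $\theta$ and a function of $z_1$. The sum of the two divergences therefore averages to $\mathrm{gen}/T$, which is the computation of \citet{aminian}.
\end{proof}

For example, if $\beta$ is fixed and $\mathrm{gen}/T=O(D/n)$, then $O(nD/\varepsilon^2)$ queries give error $\varepsilon^2$.

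\section{A posterior that hides membership}
\label{sec:hard}

We build a Gibbs model whose parameter contains a short list of candidate training sets. One candidate is nearly correct, but the list as a whole says almost nothing about any single sample.
The parameter also contains a label that points to the correct candidate. The label changes each sample's expected Gibbs weight by a factor $1+O(1/n)$. This is enough for $n$ training samples to select it, but it takes of order $n^2$ queries to read it.
The main difficulty is that the exponent in \eqref{eq:gibbs} is linear in the data, so it is not obvious that a Gibbs posterior can produce such a list.

\paragraph{Notation.}
We take $T=1$, which only rescales the loss. Fix an integer $K\ge1$, and let $d=Kn$ and $\mu=\lambda/K$.
Each sample $z_i$ will lie in a uniformly distributed cell $J_i\in[d]$. Let $X_j=\sum_im_i\mathbf 1\{J_i=j\}$ count the members in cell $j$.
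Let $P$ be the law of $X$ on $\X=\{x\in\mathbb Z_{\ge0}^d:|x|\le n\}$, where $|x|=\sum_jx_j$. Note that $|\X|\le2^{n+d}$.
We write $\bar x=x-\mu\mathbf 1$ and $x(U)=\sum_{j\in U}x_j$. Thus $\esp\bar X=0$ and $\|\bar x\|_1\le2n$. Norms without a subscript are Euclidean.

A \emph{list} is a tuple $\omega=(x^1,\dots,x^L)\in\X^L$, and $U_r$ denotes the support of $x^r$, so $|U_r|\le n$.
A \emph{coupling} $Q$ is a joint law of $(X,\omega)$ with $X\sim P$. We want both of the following to be small compared with $n$:
\[
\miss(x,\omega)=|x|-\max_rx(U_r),
\qquad
\Delta(Q)=\esp_Q\big\|\esp_Q[\bar X\mid\omega]\big\|_1.
\]

\subsection{Lists selected by a linear score}

\begin{lemma}
\label{lem:lists}
Fix $\lambda$, $K$ and $\delta>0$. There are constants $L$ and $C_0$ such that, for all large $n$, there exist a set $\Omega\subseteq\X^L$ and a function
\[
\En(x,\omega)=v(x)+v'(\omega)+\ip{g_\omega}{\bar x},\qquad\|g_\omega\|_\infty\le C_0,
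\]
with the following properties.
\begin{itemize}
\item[(a)] $\En\ge\miss$ on $\X\times\Omega$.
\item[(b)] Some coupling $Q^*$ on $\X\times\Omega$ satisfies $\esp_{Q^*}\En+\Delta(Q^*)\le\delta n$.
\end{itemize}
\end{lemma}

\begin{proof}
Choose $L\ge2$ and then $0<\eta\le\lambda/3$ so that
\begin{equation}
\label{eq:choice}
(3L+7)\eta+\sqrt{K(2/L+\eta)}<\delta.
\end{equation}
All constants below depend only on $\lambda$, $K$ and $\delta$.

\emph{Step 1: typical counts.}
Let $H$ be the entropy of $P$. Call $x$ \emph{typical} if
\[
|x|\le(\lambda+\eta)n,\qquad
\big|\|\bar x\|^2-\lambda n\big|\le\eta n,\qquad
\sum_je^{x_j}\le6d,\qquad
|\log P(x)+H|\le n^{2/3}.
\]
A typical $x$ has $\eta n<\|\bar x\|^2\le2n$ and $\|\bar x\|_4^4=O(n)$.
Appendix~\ref{app:typical} shows that $X$ is typical with probability $1-o(1)$, and that there is $c>0$ such that, for large $n$ and every typical $x$,
\begin{equation}
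\label{eq:tail}
\prob\big(|\ip{\bar x}{\bar X}|>\eta n\big)\le e^{-4cn}.
\end{equation}
This event contains $\{X=x\}$, so $4cn-n^{2/3}\le H\le n+d$.

Choose $0<\zeta\le\eta^2/2$ so small that, for large $n$, at most $e^{cn}$ vectors of $\mathbb Z^d$ have squared norm at most $\zeta n$. This is possible because their $\ell_1$ norm is at most $\zeta n$, so there are at most $2^{\zeta n}\binom{d+\lfloor\zeta n\rfloor}{d}$ of them.
Call $x$ and $x'$ \emph{close} if $\|x-x'\|^2\le\zeta n$, and \emph{unrelated} if $|\ip{\bar x}{\bar x'}|\le\eta n$.

\emph{Step 2: a linear hash.}
Define $\Gamma$, $n'$ and $\rho$ by
\[
\Gamma=2+\sqrt{(2L+1)/\eta},\qquad
n'=\Big\lceil\frac{cn}{\log(12\Gamma/\sqrt\zeta)}\Big\rceil,\qquad
(6/\rho)^{n'}=e^{H-2cn}.
\]
By the bounds on $H$, for large $n$ the number $\rho$ lies between a positive constant and $1$.
Let $A$ be an $n'\times d$ matrix with independent $\mathcal N(0,1/n')$ entries. Let $G$ be the set of typical $x$ such that
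\begin{itemize}
\item[(G1)] $\|A\bar x\|\le2\sqrt n$ and $\|A^\top A\bar x\|_4^4\le C'n$;
\item[(G2)] every typical $x'$ with $\|A(x-x')\|\le\Gamma\rho\sqrt n$ is close to $x$ or unrelated to $x$.
\end{itemize}
For a suitable constant $C'$, (G1) holds with probability $1-o(1)$, uniformly over typical $x$ (Appendix~\ref{app:gauss}).
By \eqref{eq:tail}, at most $e^{H-4cn+n^{2/3}}$ typical $x'$ fail to be unrelated to $x$.
If such an $x'$ is not close to $x$, it satisfies $\|A(x-x')\|\le\Gamma\rho\sqrt n$ with probability at most $(2\Gamma\rho/\sqrt\zeta)^{n'}$ (Appendix~\ref{app:gauss}).
So (G2) fails with probability at most
\[
e^{H-4cn+n^{2/3}}\,(12\Gamma/\sqrt\zeta)^{n'}\,e^{-H+2cn}=e^{-cn+o(n)}.
\]
We can therefore fix a matrix $A$ for which $P(G)=1-o(1)$.
Let $\Omega$ consist of the lists in $G^L$ whose entries are pairwise unrelated and satisfy $\|A(x^r-x^{r'})\|\le2\rho\sqrt n$ for all $r,r'$.

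\emph{Step 3: the coupling.}
The ball of radius $2\sqrt n$ in $\mathbb R^{n'}$ is covered by at most $(1+4/\rho)^{n'}\le e^{H-2cn}$ balls of radius $\rho\sqrt n$.
Partition $G$ into bins by assigning each $x$ to a ball that contains $A\bar x$, and let $\X\setminus G$ be one more bin.
Draw $X^1\sim P$, and draw $X^2,\dots,X^L$ independently from $P$ conditioned on the bin of $X^1$. These variables are exchangeable, and each has law $P$.

The typical points close to a given point have total mass at most $e^{cn-H+n^{2/3}}$. Summing over the bins $S\subseteq G$,
\[
\prob(X^1\in G,\ X^2\text{ is close to }X^1)\le\sum_S\sum_{x\in S}P(x)\,\frac{e^{cn-H+n^{2/3}}}{P(S)}\le e^{-cn+n^{2/3}}.
\]
By (G2), the list $(X^1,\dots,X^L)$ thus lies in $\Omega$ with probability $1-o(1)$.
Let $\omega$ be this list when it lies in $\Omega$, and a fixed element of $\Omega$ otherwise. Let $X$ be a uniformly chosen one of $X^1,\dots,X^L$. This defines $Q^*$.

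For a list in $\Omega$ we have $\|\frac1L\sum_r\bar x^r\|^2\le(2/L+\eta)n$. Condition on $(X^1,\dots,X^L)$, and use Jensen's inequality and $\|\cdot\|_1\le\sqrt d\,\|\cdot\|$. This gives
\begin{equation}
\label{eq:flat}
\Delta(Q^*)\le n\sqrt{K(2/L+\eta)}+o(n).
\end{equation}

\emph{Step 4: the score.}
For $x\in G$ and $\omega\in\Omega$, let
\[
\En_0(x,\omega)=\lambda n-\sum_{r=1}^L\ip{\bar x^r}{\bar x}+\frac{\eta}{\rho^2}\|A(x-x^1)\|^2.
\]
If $x$ is an entry of $\omega$, then $\En_0\le(L+4)\eta n$. We claim that $\En_0\ge\miss-(2L+1)\eta n$ on all of $G\times\Omega$.

Suppose first that $\|A(x-x^1)\|>(\Gamma-2)\rho\sqrt n$. The last term of $\En_0$ then exceeds $(2L+1)n$ and the sum is at most $2Ln$, so $\En_0\ge n\ge\miss$.
Otherwise $\|A(x-x^r)\|\le\Gamma\rho\sqrt n$ for every $r$, and (G2) leaves two cases.
\begin{itemize}
\item The point $x$ is unrelated to every entry. Then $\En_0\ge(\lambda-L\eta)n$, while $\miss\le|x|\le(\lambda+\eta)n$.
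\item The point $x$ is close to some $x^r$. Replacing $x$ by $x^r$ changes each inner product by at most $\sqrt{2\zeta}\,n\le\eta n$, so $\En_0\ge-2L\eta n$. Also $\miss\le\|x-x^r\|_1\le\|x-x^r\|^2\le\eta n$.
\end{itemize}
This proves the claim.

\emph{Step 5: bounded slopes.}
Expanding the square,
\[
\En_0=\frac\eta{\rho^2}\|A\bar x\|^2+\Big(\lambda n+\frac\eta{\rho^2}\|A\bar x^1\|^2\Big)+\ip{g^0_\omega}{\bar x},
\qquad
g^0_\omega=-\sum_r\bar x^r-\frac{2\eta}{\rho^2}A^\top A\bar x^1.
\]
By typicality and (G1), $\|g^0_\omega\|_4^4\le C''n$ for a constant $C''$.
Obtain $g_\omega$ from $g^0_\omega$ by setting to zero the entries of absolute value larger than $C_0=\sqrt{2C''}/\eta$.
Then $\|g_\omega-g^0_\omega\|^2\le C''n/C_0^2$, and so $|\ip{g_\omega-g^0_\omega}{\bar x}|\le\eta n$ for $x\in G$. Define
\[
v'(\omega)=\lambda n+\frac\eta{\rho^2}\|A\bar x^1\|^2+(2L+2)\eta n,
\qquad
v(x)=\begin{cases}\eta\rho^{-2}\|A\bar x\|^2&\text{if }x\in G,\\(2C_0+1)n&\text{if }x\notin G.\end{cases}
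\]
For $x\in G$, property (a) follows from Step 4. For $x\notin G$ we have $\En\ge n\ge\miss$.
Finally, $\En\le(3L+7)\eta n$ when $x$ is an entry of $\omega$, and $\En=O(n)$ everywhere. Hence $\esp_{Q^*}\En\le(3L+7)\eta n+o(n)$. With \eqref{eq:choice} and \eqref{eq:flat}, this gives (b).
\end{proof}

\subsection{Balancing the posterior}

Sampling $\omega$ with weight $e^{-\kappa\En}$, for a large constant $\kappa$, makes $\miss$ small. It need not make $\Delta$ small, because the posterior of $X$ given $\omega$ may favour one entry of the list.
The next lemma removes this imbalance with bounded linear corrections. The function $h$ will account for the label.

\begin{lemma}
\label{lem:balance}
Fix $\lambda$, $K$ and $\delta'>0$. There are constants $L$ and $C_*$ such that, for all large $n$, there is a set $\Omega\subseteq\X^L$ with the following property.
For every $h:\X\times\Omega\to[0,n]$, there are a distribution $\pi_0$ on $\Omega$ and vectors $w_\omega\in[-C_*,C_*]^d$ such that the coupling given by
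\begin{equation}
\label{eq:channel}
Q(\omega\mid x)\propto\pi_0(\omega)\,e^{h(x,\omega)-\ip{w_\omega}{x}}
\end{equation}
satisfies $\esp_Q\miss+\Delta(Q)\le\delta'n$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:lists} with $\delta=\delta'/2$. Let $\kappa=(1+L(K+1))/\delta$, so that $n+\log|\Omega|\le\kappa\delta n$.
For a family $y=(y_\omega)$ of vectors in $[-1,1]^d$, define
\[
\Phi_y(x,\omega)=\kappa\En(x,\omega)+\kappa\ip{y_\omega}{\bar x}-h(x,\omega),
\qquad
F(y)=-\esp\log\sum_{\omega\in\Omega}e^{-\Phi_y(X,\omega)}.
\]
Let $y$ maximize the continuous function $F$ on this compact set, and take $Q(\omega\mid x)\propto e^{-\Phi_y(x,\omega)}$.
The term $v(x)$ cancels in the normalization. So $Q$ has the form \eqref{eq:channel}, with $w_\omega=\kappa(g_\omega+y_\omega)$ and $C_*=\kappa(C_0+1)$.

We have $\partial F/\partial y_{\omega,j}=\kappa\,\esp[Q(\omega\mid X)\bar X_j]$. At a maximizer, $y_{\omega,j}$ is the sign of this derivative whenever the derivative is nonzero. Summing over $\omega$ and $j$ gives
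\[
\esp_Q\ip{y_\omega}{\bar X}=\Delta(Q).
\]
By the Gibbs variational principle, $F(y)$ is the minimum over couplings of $\esp\,\Phi_y$ minus the conditional entropy of $\omega$ given $X$, and $Q$ attains this minimum.
That entropy lies in $[0,\log|\Omega|]$, and $\esp_{Q^*}\ip{y_\omega}{\bar X}\le\Delta(Q^*)$. Therefore
\[
\kappa\big(\esp_Q\En+\Delta(Q)\big)-n-\log|\Omega|\;\le\;F(y)\;\le\;\kappa\big(\esp_{Q^*}\En+\Delta(Q^*)\big)\;\le\;\kappa\delta n.
\]
Dividing by $\kappa$ and using $\miss\le\En$ completes the proof.
\end{proof}

\subsection{Hiding the label}
\label{sec:label}

Take $L$, $C_*$ and $\Omega$ from Lemma~\ref{lem:balance}. Let $\beta\ge2C_*+1$ and $\gamma=\beta-2C_*$.
The model has three more parameters: a label strength $t>0$, a number $0<a\le1/4$, and a large integer $N$. We assume $n\ge2t/a+\log(L+1)$.
Put $U_0=\emptyset$, and let $\pi_0$, $w$ and $Q$ be given by Lemma~\ref{lem:balance} for
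\[
h(x,\omega)=\log\sum_{r=0}^Le^{t\,x(U_r)/n}\in[0,n].
\]

The distribution $\dist$ is uniform on $[d]\times[N]$, and the first coordinate of a sample is its cell.
The parameter is $\theta=(\omega,r,\xi)$, where $\omega\in\Omega$ is a list, $r\in\{0,\dots,L\}$ is a label, and $\xi$ assigns a bit to each point of $[d]\times[N]$.
Under the prior, $\omega\sim\pi_0$ and $r$ is independent and uniform. Given these, the bits are independent, and a bit in cell $j$ equals $1$ with probability $p_i$, where $i=\mathbf 1\{j\in U_r\}$ and
\[
p_i=\frac{(1+a)e^{ti/n}-1}{e^\gamma-1}.
\]
The loss at a point $z$ of cell $j$ is
\[
\boxed{\;\ell(\theta,z)=C_*+w_{\omega,j}+\gamma(1-\xi_z)\in[0,\beta].\;}
\]
This is a $\beta$-bounded Gibbs model. To have a uniform prior on a bounded set, as \citet{sab} assume, split $[0,1]$ into intervals whose lengths are the prior probabilities.

The $p_i$ are chosen so that $1-p_i+p_ie^\gamma=(1+a)e^{ti/n}$. A bit tilted by $e^{\gamma\xi}$ equals $1$ with probability $p_i'=p_ie^\gamma/((1+a)e^{ti/n})$.
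Since $t/n\le a/2$, we have $(1+a)(e^{t/n}-1)\le2t/n$. Together with $\gamma\ge1$, this gives
\begin{equation}
\label{eq:bits}
p_i\le2a,\qquad p_i'\le4a,\qquad
p_1-p_0\le\frac{2t}{n(e^\gamma-1)},\qquad
\frac{1-p_i}{1-p_i'}=(1+a)e^{ti/n}.
\end{equation}

We analyze the model through an \emph{ideal experiment}. The data are drawn as usual, then $\omega\sim Q(\cdot\mid X)$, and then the label with
\begin{equation}
\label{eq:label}
\prob(r\mid X,\omega)\propto e^{tX(U_r)/n}.
\end{equation}
The bits are drawn from the prior given $(\omega,r)$, except that $\xi_{z_1}$ uses $p_i'$ in place of $p_i$ when $m_1=1$.

\begin{lemma}
\label{lem:ideal}
\begin{itemize}
\item[(a)] As $N\to\infty$ with everything else fixed, the total variation distance between the real and ideal laws of $(m_1,z_1,\theta)$ tends to $0$.
\item[(b)] In the ideal experiment, fix $\omega$, $z_1$ and $\xi_{z_1}$. The laws of the output of a $k$-query attack under any two labels are at total variation distance at most
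\[
\epsilon_k=C_1t\sqrt{\frac{k}{n^2e^\beta}},\qquad\text{where }C_1=e^{C_*}\sqrt{8/a}.
\]
\end{itemize}
\end{lemma}

\begin{proof}
(a) The samples are distinct except with probability at most $n^2/N$. For distinct samples, summing out the bits in \eqref{eq:gibbs} gives $(\omega,r)$ a posterior weight proportional to
\[
\pi_0(\omega)\exp\big(-\ip{w_\omega}{X}+tX(U_r)/n\big).
\]
This agrees with \eqref{eq:channel} and \eqref{eq:label}.
Given $(\omega,r)$, the posterior bits are obtained by drawing prior bits and then redrawing the bit at each member with the tilted probability. We may use this description for all data, with $z_1$ treated last, at a cost of $n^2/N$ in total variation.

Now condition on $z_1$, $\omega$, $r$, and all cells and memberships. Each member other than $z_1$ redraws an independent, uniformly chosen bit of its cell.
Applied to the prior, one such operation gives a density that is an average of $N$ independent copies of a fixed bounded variable of mean one. It therefore moves the prior by $O(N^{-1/2})$ in total variation.
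Markov kernels contract total variation, so all these operations together move it by $O(nN^{-1/2})$. Omitting them gives the ideal experiment.

(b) A query at a new point other than $z_1$ reveals one independent bit with parameter $p_0$ or $p_1$. Other queries reveal nothing new. By \eqref{eq:bits}, the KL divergence between these two Bernoulli laws, in either order, is at most
\[
\frac{(p_1-p_0)^2}{p_0(1-p_1)}\le\frac{8t^2}{an^2(e^\gamma-1)}\le\frac{16\,t^2e^{2C_*}}{an^2e^\beta}.
\]
The chain rule over the $k$ queries and Pinsker's inequality give the bound.
\end{proof}

Advantages, and errors by \eqref{eq:brier}, are Lipschitz in the law of $(m_1,z_1,\theta)$ for the total variation distance, uniformly over attacks.
By part (a), it therefore suffices to prove bounds in the ideal experiment that do not depend on $N$, and then take $N$ large.
We will also use the following identities, which follow from the exchangeability of the samples:
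\begin{equation}
\label{eq:exch}
\prob(m_1=1,J_1=j\mid X,\omega,r)=\frac{X_j}{n},
\qquad
\prob(m_1=0,J_1=j\mid X,\omega,r)=\frac{n-|X|}{nd}.
\end{equation}

\section{Limits of black-box attacks}
\label{sec:lower}

A large label strength $t$ gives a nearly complete separation between white-box and black-box attacks. A small one gives the optimal rate.

\subsection{Separation}

\begin{theorem}
\label{thm:sep}
For all $\lambda,\delta\in(0,1)$ there are $c>0$, $\beta_0$ and $n_0$ with the following property. For all $n\ge n_0$ and $\beta\ge\beta_0$, there is a $\beta$-bounded Gibbs model in which
\begin{itemize}
\item[(a)] some white-box attack has advantage at least $1-\delta$;
\item[(b)] every attack with at most $cn^2e^\beta$ queries has advantage at most $\delta$.
\end{itemize}
\end{theorem}

\begin{proof}
Use the model of Section~\ref{sec:label} with $K=\lceil4/\delta\rceil$, $\delta'=\lambda\delta/8$, $a=\delta/32$ and $t=\log(L+1)/\delta'$. Take $\beta_0=2C_*+1$ and $c=(\delta/(8C_1t))^2$. We work in the ideal experiment.

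(a) Declare $z_1$ a member when $J_1\in U_r$. Given $m_1=0$, the cell $J_1$ is independent of $(\omega,r)$, so the false positive rate is at most $n/d\le\delta/4$.
The distribution \eqref{eq:label} has entropy at most $\log(L+1)$, which implies
\[
\esp[X(U_r)\mid X,\omega]\ge\max_{r'}X(U_{r'})-\frac{n\log(L+1)}{t}.
\]
By \eqref{eq:exch}, the false negative rate is
\[
\frac{\esp[\,|X|-X(U_r)]}{\lambda n}\le\frac{\esp\miss+\delta'n}{\lambda n}\le\frac\delta4.
\]
The advantage is thus at least $1-\delta/2$.

(b) Given an attack, run it instead on a simulated model that has the same $\omega$, the label $0$, the bit $0$ at $z_1$, and fresh prior bits elsewhere.
For either value of $m_1$, the true bit at $z_1$ equals $1$ with probability at most $4a$. By Lemma~\ref{lem:ideal}(b), the simulation changes the advantage by at most $2(4a+\epsilon_k)\le\delta/2$.

Given $(X,\omega,m_1,J_1)$, the simulated attack declares membership with a probability of the form $\phi(\omega,J_1)\in[0,1]$. By \eqref{eq:exch}, its advantage is
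\[
\esp\sum_j\phi(\omega,j)\Big(\frac{\bar X_j}{\lambda n}+\frac{|X|-\lambda n}{(1-\lambda)nd}\Big)
\le\frac{\Delta(Q)}{\lambda n}+\frac{\esp\big||X|-\lambda n\big|}{(1-\lambda)n}
\le\frac\delta8+o(1).
\]
For large $n$, the original attack has advantage at most $3\delta/4$. Taking $N$ large gives both claims in the real experiment.
\end{proof}

In particular, $\M$ is in general far from every function of $z_1$ and $\ell(\theta,z_1)$.
Letting $\beta$ grow shows that, without a bound on the loss, no number of queries depending only on $n$ is sufficient.

\subsection{The optimal rate}

Let $R(n,\beta,k)$ be the supremum, over $\beta$-bounded Gibbs models, of the infimum of the error over $k$-query attacks.

\begin{theorem}
\label{thm:rate}
For every $\lambda\in(0,1)$ there are $c>0$, $\beta_0$ and $n_0$ such that, for all $n\ge n_0$, $\beta\ge\beta_0$ and $k\ge1$,
\[
c\,\min\Big\{1,\frac{n^2e^\beta}{k}\Big\}\;\le\;R(n,\beta,k)\;\le\;\min\Big\{1,\frac{2n^2e^\beta}{k}\Big\}.
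\]
The upper bound holds for all $n\ge2$ and $\beta\ge0$.
\end{theorem}

\begin{proof}
The upper bound is trivial for $k<n$. For $k\ge n$, apply Theorem~\ref{thm:upper} and Property~\ref{prop:dp} with $b=\lfloor k/n\rfloor\ge k/(2n)$.

For the lower bound, use the model of Section~\ref{sec:label} with $K=4$, $\delta'=\lambda/4$, $a=1/4$, $\beta_0=2C_*+1$ and
\[
t=\min\Big\{1,\frac1{2C_1}\sqrt{\frac{n^2e^\beta}{k}}\Big\}.
\]
Then $\epsilon_k\le1/2$. It suffices to show that every attack has error at least $ct^2$ in the ideal experiment.
Below, $c$ and $C$ are positive constants that may change from line to line. They depend only on $\lambda$, as does the meaning of ``large $n$''.

\emph{Step 1: the membership probability.}
Define the following functions of $\omega$:
\[
\alpha_{rj}=\esp[X_j\mid\omega,r],
\qquad
\nu_{rj}=(1+a)\,e^{t\mathbf 1\{j\in U_r\}/n}\,\frac{\esp[\,n-|X|\mid\omega,r]}{d}\le1.
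\]
By \eqref{eq:bits} and \eqref{eq:exch}, when the label is $r$, $J_1=j$ and $\xi_{z_1}=0$, the white-box membership probability is
\[
M_{rj}=\frac{\alpha_{rj}}{\alpha_{rj}+\nu_{rj}}.
\]

\emph{Step 2: the label moves the expected counts.}
For every $r$ we have $\esp[X(U_r)\mid\omega]\le\mu n+\|\esp[\bar X\mid\omega]\|_1$. Hence
\[
\esp\max_r\big(X(U_r)-\esp[X(U_r)\mid\omega]\big)\ge\lambda n-\esp\miss-\mu n-\Delta(Q)\ge\lambda n/2,
\]
and so $\esp\sum_r\Var(X(U_r)\mid\omega)\ge\lambda^2n^2/4$.

Fix $\omega$ and $r$. For $0\le u\le t$, let $P_u$ be the law of $X$ given $\omega$ and the label $0$, tilted by $e^{uX(U_r)/n}$.
By \eqref{eq:label}, $P_t$ is the law of $X$ given $\omega$ and the label $r$. Moreover, each $P_u$ has a density in $[e^{-2},e^2]$ with respect to the law of $X$ given $\omega$. Therefore
\[
\sum_{j\in U_r}(\alpha_{rj}-\alpha_{0j})=\frac1n\int_0^t\Var_{P_u}X(U_r)\,du\ge\frac{t}{e^2n}\Var(X(U_r)\mid\omega).
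\]
Summing over $r$ and averaging over $\omega$ gives
\begin{equation}
\label{eq:move}
\esp\sum_{r,j}|\alpha_{rj}-\alpha_{0j}|\ge ctn.
\end{equation}

\emph{Step 3: the label moves the membership probability.}
Let $\nu_*=(1+a)(1-\lambda)/4$ and
\[
\psi(\omega)=\frac1n+\frac1n\,\esp\Big[\big||X|-\lambda n\big|\Bigm|\omega\Big],
\qquad\text{so that}\qquad\esp\psi\le2/\sqrt n.
\]
The density of $P_t$ with respect to $P_0$ lies in $[e^{-t},e^t]$. Centering $|X|$ at $\lambda n$ for the last two bounds, we obtain
\[
|\alpha_{rj}-\alpha_{0j}|\le Ct\alpha_{0j},\qquad
|M_{rj}-M_{0j}|\le Ct,\qquad
|\nu_{0j}-\nu_*|\le C\psi,\qquad
|\nu_{rj}-\nu_{0j}|\le Ct\psi.
\]
Combine these bounds and $\sum_j\alpha_{0j}\le n$ with the identity
\[
\nu_{0j}(\alpha_{rj}-\alpha_{0j})=(M_{rj}-M_{0j})(\alpha_{rj}+\nu_{rj})(\alpha_{0j}+\nu_{0j})+\alpha_{0j}(\nu_{rj}-\nu_{0j}).
\]
The result is
\[
\nu_*\sum_j|\alpha_{rj}-\alpha_{0j}|\le\sum_j|M_{rj}-M_{0j}|(1+\alpha_{rj})(1+\alpha_{0j})+Ctn\psi.
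\]
After summing over $r$ and averaging, the last term is negligible compared with \eqref{eq:move} for large $n$.
Also $\alpha_{rj}\le e^2\esp[X_j\mid\omega]$, and $X_j$ is binomial with mean at most $1$, so $\esp(1+\alpha_{rj})^4\le C$. The Cauchy--Schwarz inequality now gives
\begin{equation}
\label{eq:spread}
\esp\sum_{r,j}(M_{rj}-M_{0j})^2\ge ct^2n.
\end{equation}
By Markov's inequality, the lists with $\psi(\omega)>(1-\lambda)/2$ contribute at most $Ct^2\sqrt n$ to the left side. So \eqref{eq:spread} still holds, with a smaller $c$, when they are left out.

\emph{Step 4: an attack cannot follow the label.}
Fix $\omega$ with $\psi(\omega)\le(1-\lambda)/2$. Let $S_{rj}$ be the event that the label is $r$, $J_1=j$ and $\xi_{z_1}=0$.
By \eqref{eq:label}, each label has probability at least $1/(e(L+1))$ given $(X,\omega)$. Counting only the case $m_1=0$ in \eqref{eq:exch}, we get $\prob(S_{rj}\mid\omega)\ge c/n$.

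By Lemma~\ref{lem:ideal}(b), the laws of $\Mh$ given $(\omega,S_{rj})$ and given $(\omega,S_{0j})$ have a common part of mass at least $1/2$.
Since $(y-M)^2+(y-M')^2\ge(M-M')^2/2$ for every $y$,
\[
\esp\big[(\Mh-\M)^2\mid\omega,S_{rj}\big]+\esp\big[(\Mh-\M)^2\mid\omega,S_{0j}\big]\ge\tfrac14(M_{rj}-M_{0j})^2.
\]
Sum over $r\ge1$ and $j$. The events are disjoint, and each is counted at most $L$ times. Averaging over $\omega$ and using \eqref{eq:spread}, we conclude that $\esp(\Mh-\M)^2\ge ct^2$.
\end{proof}

\section{Conclusion}

For Gibbs posteriors, the equivalence between white-box and black-box membership inference holds at a price.
Approximating the Bayes optimal attack within a small $\varepsilon$ takes $\Theta(n^2e^{B/T}/\varepsilon^2)$ loss queries in the worst case, once $n$ and $B/T$ exceed a constant.
Independent samples from the data distribution achieve this rate, and adaptivity does not improve it.
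An audit with far fewer queries can report almost no leakage for a model whose parameters reveal membership almost perfectly.

These results concern queries only. The pool attack requires the normalizing constants of many posteriors, and we do not claim that it is computationally efficient.
The hard models are built for the purpose and need a large constant $\beta_0$. The optimal number of queries for small $B/T$, and for specific architectures, remains open.

\appendix
\section{Derivations}

\subsection{Typical counts}
\label{app:typical}

Each $X_j$ is binomial with parameters $n$ and $\lambda/d$. Hence
\[
\esp|X|=\lambda n,\qquad
\esp\|\bar X\|^2=\lambda n(1-\lambda/d),\qquad
\esp e^{X_j}\le e^{e-1}<5.6,\qquad
\esp e^{2X_j}\le e^{e^2-1}.
\]
Multinomial counts are negatively associated \citep{joag}. In particular, nondecreasing functions of two distinct coordinates have nonpositive covariance.
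So $\sum_jX_j$, $\sum_jX_j^2$ and $\sum_je^{X_j}$ have variance $O(n)$, and so does $\|\bar X\|^2=\sum_jX_j^2-2\mu|X|+\mu^2d$.
Next,
\[
P(x)=\frac{n!}{(n-|x|)!\,\prod_jx_j!}\,(1-\lambda)^{n-|x|}(\lambda/d)^{|x|}.
\]
Changing one pair $(m_i,J_i)$ therefore changes $\log P(X)$ by $O(\log n)$. By the Efron--Stein inequality, $\log P(X)$ has variance $O(n\log^2n)$, and its mean is $-H$.
Chebyshev's inequality shows that each of the four typicality conditions holds with probability $1-o(1)$.

For a typical $x$, write $\ip{\bar x}{\bar X}=\sum_i(W_i-\esp W_i)$ with $W_i=m_i\bar x_{J_i}$.
The $W_i$ are independent and identically distributed, and $\esp e^{|W_i|}\le\frac1d\sum_je^{x_j+1}\le6e$.
Bernstein's inequality for subexponential variables gives \eqref{eq:tail} for large $n$, with $c$ depending only on $\eta$.

\subsection{Gaussian projections}
\label{app:gauss}

For a fixed $y\ne0$, the variable $n'\|Ay\|^2/\|y\|^2$ is $\chi^2$ with $n'$ degrees of freedom. For $0<u<1$, the Chernoff bound gives
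\[
\prob(\|Ay\|\le u\|y\|)\le(u^2e^{1-u^2})^{n'/2}\le(2u)^{n'}.
\]
The bound $(2u)^{n'}$ is trivial for $u\ge1$. Step 2 of Lemma~\ref{lem:lists} uses it with $y=x-x'$ and $u=\Gamma\rho/\sqrt\zeta$.

For (G1), fix a typical $x$. Let $\hat x=\bar x/\|\bar x\|$, and let $\Pi$ be the projection orthogonal to $\hat x$.
With probability $1-o(1)$ we have $\|A\hat x\|^2\le2$, and then $\|A\bar x\|\le2\sqrt n$.
The matrix $A\Pi$ is independent of $A\hat x$. So, given $A\hat x$, the vector $A^\top A\bar x$ is distributed as
\[
\|A\hat x\|^2\,\bar x+\frac{\|A\bar x\|}{\sqrt{n'}}\,\Pi g,
\]
where $g$ is a standard Gaussian vector in $\mathbb R^d$.
With probability $1-o(1)$, uniformly in $x$, we have $\|\Pi g\|_4\le\|g\|_4+|\ip{g}{\hat x}|\le(4d)^{1/4}+n^{1/4}$.
Since $\|\bar x\|_4=O(n^{1/4})$ and $n/n'=O(1)$, it follows that $\|A^\top A\bar x\|_4^4\le C'n$ for a constant $C'$.

\end{document}
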